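# Bounding Three-Point Accelerated Gradient Descent Using One Tangent Plane per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a lemma-free convergence proof for the three-point extension of Nesterov's Accelerated Gradient (NAG) introduced by Nesky and Stout. The proof telescopes a single three-line estimate. Their theorem cannot be proved verbatim: its sum has one term too many, and we show that it is false for every delay $r$. Under the original hypotheses, we prove the bound with the printed constant for $r$ terms, and with twice that constant for the printed $r+1$ terms. The first constant is optimal for every $r$, and the second is optimal among constants independent of $r$. Their corollary for strongly convex losses follows exactly as printed.

**Keywords:** Accelerated Gradient Methods · Convex Optimization

## 1 Introduction

Momentum lets gradient descent reuse its past, and it is natural to ask how old that past may be. In their work on Predictor-Corrector Gradient Descent, Nesky and Stout [8] study a variant of NAG that reaches back $r$ iterations. For a convex, $\beta$-smooth loss $L$ with minimizer $\theta^*$, their Theorem 1 asserts that for $T>r$,

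$$\sum_{t=T-r}^{T}\lfloor (t+1)/r\rfloor^2\,\big(L(\theta_{t+1})-L(\theta^*)\big)\le 2\beta\|z_r-\theta^*\|^2. \tag{1}$$

They remark that the case $r=1$ is NAG. In that case, however, (1) has two terms on the left where the classical bound has one, and it can fail as early as $T=4$. The sum should begin at $t=T-r+1$.

In this work we prove the theorem with that index corrected, keeping its hypotheses, weights and constant. We also bound the sum as printed, and show that some correction is unavoidable for every $r$. The proof uses only that a smooth convex function lies above its tangent plane and at most a quadratic away from it.

## 2 Related Work

Nesky and Stout defer their proof to a separate online appendix, which we could not consult. Any proof must cover $r=1$, which is Nesterov's theorem [9], so we compare against the shortest proofs we know of that case.

The argument of Beck and Teboulle [2] appears in Bubeck's monograph [4], and Chewi presents a version of it as perhaps the most direct and shortest available [5, Theorem 5.10]. Potential function proofs are collected in [1, 6]. Gasnikov et al. describe a recent short proof that treats NAG as gradient descent in moving coordinates [7, Section 4.5]. Berg Thomsen et al. search numerically for proofs that use few interpolation inequalities [3].

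Our ingredients come from this literature. The vector $u_t$ below is the delayed form of the one in [2, 9], and telescoping its squared norm is their idea. Splitting a tangent plane along a convex combination is a device used by Nesterov [10] and Tseng [12]. Our counterexamples use the Huber loss, a familiar hard instance for NAG [11].

## 3 Methodology

Let $L:\mathbb{R}^n\to\mathbb{R}$ be convex and $\beta$-smooth, meaning that $\nabla L$ is $\beta$-Lipschitz in the Euclidean norm. Fix an integer $r\ge1$ and any $\theta_0\in\mathbb{R}^n$, and set $\lambda_0=\dots=\lambda_{r-1}=0$. The update scheme of [8], with learning rate $1/\beta$, is

$$
\begin{aligned}
\lambda_t&=\Big(1+\sqrt{1+4\lambda_{t-r}^2}\Big)\Big/2\qquad (t\ge r),\\
z_t&=\begin{cases}\dfrac{\lambda_{t-1}\theta_t+(\lambda_t-1)\theta_{t-r+1}-(\lambda_{t-1}-1)\theta_{t-r}}{\lambda_t}&\text{if } t>r,\\ \theta_t&\text{otherwise,}\end{cases}\\
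\theta_{t+1}&=z_t-\nabla L(z_t)/\beta .
\end{aligned}\tag{2}
$$

The only fact we quote is that the tangent plane $\ell(x)=L(z)+\langle\nabla L(z),x-z\rangle$ at any point $z$ satisfies

$$\ell(x)\le L(x)\le \ell(x)+\tfrac{\beta}{2}\|x-z\|^2\qquad\text{for all }x. \tag{3}$$

The left inequality is convexity. The right one follows by integrating $\nabla L$ from $z$ to $x$.

Our method is to read $z_t$ as a weighted average of the old iterate $\theta_{t-r+1}$ and one other point $u_t$. The tangent plane at $z_t$ is affine, so its value splits exactly into two parts. The first is bounded by the loss $r$ iterations earlier. The second combines with the gain from the gradient step to give the decrease in $\|u_t-\theta^*\|^2$. Both parts telescope.

## 4 Relationship to Nesterov's Accelerated Gradient

Write the weighted error over a window of $k$ iterations as

$$W_k(T)=\sum_{t=T-k+1}^{T}\lfloor (t+1)/r\rfloor^2\,\big(L(\theta_{t+1})-L(\theta^*)\big).$$

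The left side of (1) is $W_{r+1}(T)$.

**Theorem 1.** *Suppose that $L$ is convex and $\beta$-smooth with a minimizer $\theta^*$. For every $r\ge1$ and every $\theta_0$, the iterates of (2) obey*

$$
\begin{aligned}
\text{(a)}&& W_r(T)&\le 2\beta\|z_r-\theta^*\|^2 &&\text{for }T\ge r,\\
\text{(b)}&& W_{r+1}(T)&\le 4\beta\|z_r-\theta^*\|^2 &&\text{for }T> r.
\end{aligned}
$$

For $r=1$, part (a) is the classical bound $L(\theta_{T+1})-L(\theta^*)\le2\beta\|z_1-\theta^*\|^2/(T+1)^2$. Part (b) is strong enough to recover Corollary 1 of [8] unchanged.

**Corollary 1.** *If $L$ is also strongly convex with parameter $m>0$, then for $T>r$,*

$$W_{r+1}(T)\le\frac{\beta^2\|\theta_0-\theta^*\|^2}{mr}.$$

Appendix A proves both statements. The proof of Theorem 1 covers every $r$, yet it omits stages that the short proofs of NAG go through for $r=1$:

- The route of [2, 4, 5] first proves a lemma comparing a gradient step with an arbitrary point. It applies the lemma twice, combines the results, and regroups them into squares. We need no such lemma, and the only square we expand is $\|u_t-\lambda_tg_t\|^2$.
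- The route of [7] introduces a sequence of reparameterized losses, checks that they are convex and smooth, and applies the same kind of lemma to them. We work with one loss throughout.
- The route of [1, 6] analyzes a three-sequence algorithm, which must then be shown to agree with the momentum form. We define $u_t$ from the given iterates, and its recurrence is (2) with the denominator cleared.

The simplification lies in the derivation. For $r=1$ the underlying inequalities, one from smoothness and two from convexity per iteration, are the classical ones. We do not claim a new mechanism for acceleration, or a smaller inequality count in the sense of [3].

## 5 Tightness Results

Both examples use the Huber loss on $\mathbb{R}$,

$$L(x)=\begin{cases}x^2/2&\text{if }|x|\le1,\\ |x|-1/2&\text{otherwise,}\end{cases}\tag{4}$$

which is convex and $1$-smooth with $\theta^*=0$. Its gradient equals $1$ on $[1,\infty)$.

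### 5.1 A Small Counterexample

Take $r=1$ and $\theta_0=11$. Then $z_1=\theta_1=10$, $\theta_2=9$ and $\theta_3=8$. Since $\lambda_2=1.618\ldots$, $\lambda_3=2.193\ldots$ and $\lambda_4=2.749\ldots$,

$$\theta_4=7-\frac{\lambda_2-1}{\lambda_3}>6.7,\qquad \theta_5=\theta_4-1-\frac{\lambda_3-1}{\lambda_4}(8-\theta_4)>5.7-0.5\cdot1.3>5 .$$

At $T=4$ the left side of (1) is $16L(\theta_4)+25L(\theta_5)>16\cdot6.2+25\cdot4.5=211.7$. The right side is $200$.

### 5.2 Arbitrary Delay

**Proposition 1.** *Let $r\ge1$ and $\eta>0$. For the loss (4) there are $\theta_0$ and $T,T'>r$ such that*

$$W_r(T)>(2-\eta)\,|z_r|^2\qquad\text{and}\qquad W_{r+1}(T')>(2+2/r-\eta)\,|z_r|^2 .$$

The proof is in Appendix B. It follows that (1) fails for every $r$, and that the constant in Theorem 1(a) is optimal for every $r$. Taking $r=1$ shows that no constant smaller than $4$ works in Theorem 1(b) for all $r$.

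## 6 Conclusion

We have derived the convergence bound for the three-point scheme from one tangent plane per iteration and one telescoping sum. The sum leaves exactly $r$ terms, which identifies the correct form of the theorem in [8]. For a fixed $r\ge2$, the best constant for $r+1$ terms lies between $2+2/r$ and $4$, and we have not determined it.

## Appendix A: Convergence Proofs

The coefficients defining $z_t$ sum to one, so the scheme commutes with translations. Replacing $L$ by $(L(\cdot+\theta^*)-L(\theta^*))/\beta$, we may assume that $\theta^*=0$, $L(0)=0$ and $\beta=1$.

**Proof of Theorem 1.** For $t\ge r$, let $\ell_t$ be the tangent plane at $z_t$, let $g_t=\nabla L(z_t)$, and define $u_t$ by

$$\lambda_tz_t=(\lambda_t-1)\theta_{t-r+1}+u_t. \tag{5}$$

Then $u_r=z_r$, and (2) says that

$$\lambda_t(\lambda_t-1)=\lambda_{t-r}^2,\qquad u_{t+1}=\lambda_t\theta_{t+1}-(\lambda_t-1)\theta_{t-r+1}=u_t-\lambda_tg_t .$$

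Apply in turn the upper bound in (3), the identity (5) inside the affine function $\ell_t$, and $\ell_t\le L$:

$$
\begin{aligned}
2\lambda_t^2L(\theta_{t+1})&\le 2\lambda_t^2\,\ell_t(z_t)-\|\lambda_tg_t\|^2\\
&=2\lambda_{t-r}^2\,\ell_t(\theta_{t-r+1})+2\lambda_t\ell_t(0)+2\langle\lambda_tg_t,u_t\rangle-\|\lambda_tg_t\|^2\\
&\le2\lambda_{t-r}^2L(\theta_{t-r+1})+\|u_t\|^2-\|u_{t+1}\|^2 .
\end{aligned}\tag{6}
$$

Sum over $t=r,\dots,T$. Since $\lambda_0=\dots=\lambda_{r-1}=0$,

$$\sum_{t=T-r+1}^{T}\lambda_t^2L(\theta_{t+1})\le\tfrac12\|z_r\|^2. \tag{7}$$

It remains to compare weights. We have $\lambda_r=\dots=\lambda_{2r-1}=1$ and $\lambda_t\ge\lambda_{t-r}+\frac12$, so $2\lambda_t\ge\lfloor t/r\rfloor+1\ge\lfloor(t+1)/r\rfloor$ for $t\ge r$. Thus (7) gives (a) when $T\ge2r-1$. When $r\le T<2r-1$, the sum $W_r(T)$ is the left side of (7) plus the single term $L(\theta_r)=L(z_r)$. That term is at most $\frac12\|z_r\|^2$ by (3) at $z=0$, so (a) holds again.

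All terms are nonnegative, so $W_{r+1}(T)\le W_r(T-1)+W_r(T)$, which gives (b). ∎

**Proof of Corollary 1.** The normalized loss is strongly convex with parameter $q=m/\beta$. For $t<r$ we have $\theta_{t+1}=\theta_t-g$ with $g=\nabla L(\theta_t)$. Strong convexity at $0$, then (3), then strong convexity at $\theta_t$ give

$$q\|\theta_{t+1}\|^2\le2L(\theta_{t+1})\le2L(\theta_t)-\|g\|^2\le2\langle g,\theta_t\rangle-q\|\theta_t\|^2-\|g\|^2=(1-q)\|\theta_t\|^2-\|\theta_{t+1}\|^2 .$$

Hence $\|\theta_{t+1}\|^2\le\frac{1-q}{1+q}\|\theta_t\|^2\le(1+q)^{-2}\|\theta_t\|^2$. Since $z_r=\theta_r$ and $(1+q)^{2r}\ge(1+qr)^2\ge4qr$, we obtain $4\|z_r\|^2\le\|\theta_0\|^2/(qr)$. Apply Theorem 1(b) and undo the normalization. ∎

## Appendix B: Tightness Proof

**Proof of Proposition 1.** Fix $r$ and let $N\to\infty$. Put $R=1+\sum_{t=r}^N\lambda_t$ and $\theta_0=R+r$. Then $\theta_t=R+r-t$ for $t\le r$, and $u_r=z_r=R$.

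We claim that for $r\le t\le N$,

$$z_t\ge1,\qquad u_{t+1}=1+\sum_{s=t+1}^N\lambda_s,\qquad\theta_{t+1}\ge1 .$$

By (5), $z_t$ is a convex combination of $\theta_{t-r+1}$ and $u_t$, both at least $1$ by induction. So $g_t=1$, which gives the formula for $u_{t+1}$. The point $\theta_{t+1}=z_t-1$ is the same convex combination of $\theta_{t-r+1}$ and $u_{t+1}\ge1$. This proves the claim.

Consequently $\ell_t(x)=x-\frac12$, which agrees with $L$ at $z_t$, $\theta_{t+1}$ and $\theta_{t-r+1}$. The first inequality in (6) therefore has slack exactly $\lambda_t^2$, and the second has slack exactly $\lambda_t$. Summing, for $r\le T\le N$,

$$2\sum_{t=T-r+1}^{T}\lambda_t^2L(\theta_{t+1})=R^2-u_{T+1}^2-\sum_{t=r}^T(\lambda_t^2+\lambda_t). \tag{8}$$

Since $\lambda_t\to\infty$, the recurrence gives $\lambda_t-\lambda_{t-r}\to\frac12$. Thus $2\lambda_t\sim t/r\sim\lfloor(t+1)/r\rfloor$ and $R\sim N^2/(4r)$. For $N-r^2\le T\le N$ we have $u_{T+1}=O(N)$, so the right side of (8) is $R^2-O(N^3)=(1+o(1))R^2$. Therefore

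$$W_r(T)=(2+o(1))R^2\qquad\text{for }N-r^2\le T\le N,$$

which proves the first assertion.

Finally, consider the $r(r+1)$ consecutive indices ending at $N$. Splitting them into $r+1$ windows of length $r$ shows that their total weighted error is $(2(r+1)+o(1))R^2$. They also split into $r$ windows of length $r+1$. One of those windows must have $W_{r+1}(T')\ge(2+2/r+o(1))R^2$. ∎
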